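\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\cro}[1]{\left[#1\right]}

\title{A short proof of the low-degree barrier for high-dimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the low-degree lower bound of Even, Giraud and Verzelen for clustering $n$ points drawn from a mixture of $K$ isotropic Gaussians in dimension $p\geq n$. The original proof and its later simplification both estimate a large sum of joint cumulants. We prove the theorem, with its original prior and constants, by one induction on the degree. The induction shows that fixing a few latent variables barely changes the mean of a low-degree polynomial. It uses the chain rule, the Cauchy--Schwarz inequality and a classical gradient bound for Gaussian polynomials, and it involves no cumulant, no graph and no enumeration. The same argument improves the dependence on the degree and applies in every dimension.
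\end{abstract}

\section{Introduction}

This note concerns the computational hardness of clustering a Gaussian mixture when the dimension is large. Its purpose is to give an elementary proof of the main theorem of Even, Giraud and Verzelen~\cite{EGV24}.

\paragraph{Set-up.}
Each of the points $Y_1,\ldots,Y_n\in\R^p$ carries a hidden label $k_i\in\{1,\ldots,K\}$, and is the sum of an unknown center $\mu_{k_i}$ and of an independent $\mathcal N(0,\sigma^2I_p)$ noise. One wants to know which points share a label. The difficulty is governed by the separation $\Delta^2=\min_{k\neq l}\|\mu_k-\mu_l\|_2^2/(2\sigma^2)$.

\paragraph{The computational barrier.}
Take $p\geq n$ and clusters of comparable sizes. With unlimited computation, one can beat a random guess once $\Delta^2\gtrsim \log K\vee\sqrt{pK\log(K)/n}$ \cite{EGV24}. The guarantees for polynomial-time algorithms in \cite{GV19,EGV24} ask for
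\[
\Delta^2\gtrsim \sqrt{\frac{pK^2}{n}}\wedge\sqrt{p\log n}\ .
\]
Theorem 1 of \cite{EGV24} shows that polynomials of logarithmic degree fail below this second level, up to a polylog$(n)$ factor. This supports the computation-information gap predicted in \cite{Lesieur16}. The proof is a long combinatorial analysis of the mixed moments of the signal, and one may ask whether such an analysis is needed at all.

\paragraph{Our contribution.} We show that it is not.
\begin{enumerate}
\item We prove Theorem 1 of \cite{EGV24} at full strength, without using any earlier result on low-degree estimation. The core of the proof is Lemma~\ref{lem:pinning}, an induction on the degree with three short steps.
\item The induction gives more at no extra cost. The factor $D^{-6}$ lost at degree $D$ becomes $D^{-2}$ or $D^{-5/2}$, depending on the regime, and the assumption $p\geq n$ can be dropped when the separation is at least one.
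\end{enumerate}

\paragraph{Literature review.}
We refer to \cite{Wein25} for a survey of the low-degree framework. Its version for estimation is due to Schramm and Wein~\cite{SW22}, who bound the performance of polynomials by a sum of squared cumulants. This bound is the starting point of \cite{EGV24}. The closest later work is \cite{EGV25}, which gives the simplest previous route to the barrier that we know of. It evaluates the cumulants by conditioning on the labels. It is written for Gaussian centers, with a discussion of the Bernoulli case. It covers $p\leq n$, and it reaches the exact spectral threshold $\sqrt{pK^2/n}$ when $n/K^2$ is large. An extension to missing data appears in \cite{Even26}.

Other techniques include the orthogonal expansions of Sohn and Wein~\cite{SohnWein25} and the almost orthonormal bases of \cite{CGGV25}, which are applied to clustering in \cite{CV26a,CV26b}. They reach finer thresholds, through families of polynomials indexed by graphs. For a class of Gaussian additive models, \cite{TWZ26} relates the low-degree error to the Franz--Parisi potential. The reduction to testing of \cite{Li26} gives lower bounds that are conditional on the low-degree conjecture.

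We have not seen the induction below in the literature, but its ingredients are borrowed. Lemma~\ref{lem:gradient} is the classical $L^2$ Bernstein--Markov inequality in Gauss space, see e.g.\ \cite{EI20}. Expanding in Hermite polynomials of the noise, with the signal held fixed, is also the first step of \cite{SW22}. The stability of low-degree polynomials has been used for lower bounds, in other ways, in \cite{GJW20,YZ26}. Bounding the influence of one variable uniformly over the values of others is in the spirit of Dobrushin~\cite{Dobrushin68}. Interpolation followed by integration by parts is standard in the cavity method \cite{Talagrand11}, and our alternation between labels and centers mirrors the state evolution studied in \cite{Lesieur16}.

\paragraph{Outline and notation.}
Section~\ref{sec:lowdegree} contains the statements and a sketch of the argument, and Section~\ref{sec:discussion} compares it with earlier proofs. The complete proof is in Appendix~\ref{sec:proof}.

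We assume $n\geq2$ and write $[m]=\{1,\ldots,m\}$. The matrix $Y\in\R^{n\times p}$ has rows $Y_i$, and $\R_D[Y]$ is the space of polynomials of degree at most $D$ in its entries. For a polynomial $f$, we set $\partial_{ij}f=\partial f/\partial Y_{ij}$, and we write $f$ for $f(Y)$ inside expectations.

\section{Low degree polynomial lower bound}\label{sec:lowdegree}

The prior and the loss are those of \cite{EGV24}.

\begin{definition}\label{def:prior}
Let $\bar\Delta>0$ and $\eps=\bar\Delta\sigma/\sqrt p$. The labels $k_i$, $i\in[n]$, are uniform on $[K]$. The coordinates $\mu_{kj}$, $(k,j)\in[K]\times[p]$, are uniform on $\{-\eps,\eps\}$. The noise variables $Z_{ij}$, $(i,j)\in[n]\times[p]$, are $\mathcal N(0,\sigma^2)$. All these variables are independent, and $Y_{ij}=\mu_{k_ij}+Z_{ij}$.
\end{definition}

The target is the partnership matrix $M^*_{ii'}=\1_{k_i=k_{i'}}$, and the best error at degree $D$ is
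\[
MMSE_{\leq D}=\frac1{n(n-1)}\sum_{i\neq i'}\ \inf_{f\in\R_D[Y]}\E\cro{(f-M^*_{ii'})^2}.
\]
The constant $f=1/K$ has error $\frac1K-\frac1{K^2}$. The next theorem says when no polynomial of degree $D$ does noticeably better.

\begin{thm}[Theorem 1 of \cite{EGV24}]\label{thm:main}
Let $D\in\N$. Assume that $p\geq n$ and that
\[
\zeta_n:=\frac{\bar\Delta^4D^8(1+D)^4}{p}\max\pa{\frac n{K^2},1}<1 .
\]
Then, in the model of Definition~\ref{def:prior},
\begin{equation}\label{eq:main}
MMSE_{\leq D}\ \geq\ \frac1K-\frac{1+\zeta_n}{K^2}\ \geq\ \frac1K-\frac1{K^2}\pa{1+\frac{\zeta_n}{(1-\sqrt{\zeta_n})^3}}.
\end{equation}
Consequently, $MMSE_{\leq D}=\frac1K-\frac{1+o(1)}{K^2}$ whenever $\bar\Delta^2\ll D^{-6}\big(\sqrt{pK^2/n}\wedge\sqrt p\big)$.
\end{thm}

The bound stated in \cite{EGV24} is the rightmost one in \eqref{eq:main}. We deduce Theorem~\ref{thm:main} from an inequality that holds for all values of the parameters. Set
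\begin{equation}\label{eq:param}
L=D+\frac n{K^2},\qquad u=2\bar\Delta\sqrt{\frac{DL}p},\qquad v=2\bar\Delta^2D\sqrt{\frac Lp},\qquad \theta=(D+1)\max(u,v),
\end{equation}
and let $b_d=1+\theta+\cdots+\theta^d$ for $d\geq0$, with $b_d=0$ for $d<0$.

\begin{thm}\label{thm:general}
In the model of Definition~\ref{def:prior}, for all $n$, $p$, $K$, $\bar\Delta$ and $D$,
\[
MMSE_{\leq D}\geq\frac1K-\frac{1+v^2\,b_{D-2}^2}{K^2}\ .
\]
\end{thm}

\noindent{\bf Remark:} Both theorems hold unchanged if the $\mu_{kj}$ are $\mathcal N(0,\eps^2)$, see Appendix~\ref{sec:gaussian}.

\paragraph{Sketch of the proof.}
A polynomial $f$ can correlate with $\1_{k_1=k_2}$ only if its conditional mean given $(k_1,k_2)$ reacts to a change of $k_1$. We therefore \emph{pin} a few latent variables to fixed values, and study how the mean of $f$ depends on these values. We prove, by induction on the degree, that every such pinned mean is at most a constant times $\|f\|=\E[f^2]^{1/2}$. The induction hypothesis is applied to the partial derivatives of $f$. We ignore powers of $D$ in this sketch.

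\emph{Moving a coordinate $\mu_{kj}$} shifts $Y_{ij}$ for the points $i$ of cluster $k$. An unpinned point lies in this cluster with probability $1/K$, and conditioning on this event is just one more pin. By Cauchy--Schwarz over the points, the mean of $f$ has slope at most $\sqrt{L}\,\|f\|$ in $\mu_{kj}$. This is where $n/K^2$ comes from.

\emph{Moving the label of point $i$} produces the terms $\sum_j\mu_{kj}\,\partial_{ij}f$. As $\mu_{kj}$ is centered, the mean of $\mu_{kj}\,\partial_{ij}f$ is $\eps^2$ times a slope of the previous kind. By Cauchy--Schwarz over the coordinates, the mean of $f$ changes by at most $\eps^2\sqrt{pL}\,\|f\|=\bar\Delta^2\sqrt{L/p}\,\|f\|$. This factor is small precisely below the barrier.

\emph{Releasing the pins} one by one then has a small total cost, which closes the induction. Each new pin is paid for by one degree, so there are never more than $D+2$ of them.

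\section{Discussion}\label{sec:discussion}

\subsection{Comparison to the proofs by cumulants}
After invoking the cumulant bound of \cite{SW22}, the proof in \cite{EGV24} has four stages. It finds the bipartite multigraphs whose cumulant vanishes, bounds mixed moments through a parity lemma on partitions, passes from moments to cumulants, and counts the remaining multigraphs. In \cite{EGV25}, the law of total cumulance turns each cumulant into a sum, over pairings, of cumulants of functions of the labels. This is lighter, but these terms must still be pruned, bounded and summed.

None of these stages appears here, and neither does the bound of \cite{SW22}. We take one derivative at a time, and we never record which points and coordinates were met before, only how many. Moreover, pinned laws enter only through \emph{first} moments, while all norms are computed under the original law. Hence no likelihood ratio has to be controlled.

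\subsection{Beyond the regime $p\geq n$}
If $\bar\Delta\geq1$ and $D\geq 1$, then $u\leq v$ and $\theta=(D+1)v$. Theorem~\ref{thm:general} then gives $MMSE_{\leq D}=\frac1K-\frac{1+o(1)}{K^2}$, in any dimension, as soon as
\[
\bar\Delta^2\ll D^{-2}\pa{\sqrt{\frac{pK^2}n}\wedge\sqrt{\frac pD}},
\]
because this condition forces $\theta\to0$. That the barrier persists for $p\leq n$ was first shown in \cite{EGV25}.

\subsection{Limitations}
Each derivative costs a factor $\sqrt D$, so the argument does not recover the exact spectral threshold obtained in \cite{EGV25}. Nor does it capture the higher barriers found for other priors in smaller dimension \cite{CV26a,CV26b}. The information-theoretic results of \cite{EGV24} are independent of its main theorem, and we do not revisit them.

\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

Dividing $Y$ by $\sigma$, we may take $\sigma=1$. Then \eqref{eq:param} reads $u=2\eps\sqrt{DL}$ and $v=2\eps^2D\sqrt{pL}$. Throughout, $\|f\|=\E[f^2]^{1/2}$ is the norm \emph{under the law of Definition~\ref{def:prior}}. Our only analytic tool is the following inequality, proved in Section~\ref{prf:gradient}.

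\begin{lem}\label{lem:gradient}
For $f\in\R_D[Y]$ and any real weights $w_{ij}$,
\[
\sum_{i,j}w_{ij}\|\partial_{ij}f\|\leq\Big(D\sum_{i,j}w_{ij}^2\Big)^{1/2}\|f\| .
\]
\end{lem}

Let $e_1,\ldots,e_K$ be the canonical basis of $\R^K$, and let $A$ be the $n\times K$ matrix with rows $A_i=e_{k_i}$, so that
\[
Y=A\mu+Z .
\]
The \emph{latent variables} are the $n$ \emph{rows} $A_i$ and the $Kp$ \emph{entries} $\mu_{kj}$. A \emph{pinning} $Q$ selects some latent variables and gives each of them a deterministic value: any probability vector of $\R^K$ for a row, and any number in $[-\eps,\eps]$ for an entry. We write $|Q|$ for the number of pinned variables. We write $\E_Q$ for the expectation when the pinned variables take their assigned values, the other latent variables and $Z$ keep their joint law, and $Y=A\mu+Z$.

The mean $\E_Q[f]$ is a polynomial in the pinned values, and it can be differentiated under the expectation. If a latent variable $\xi$ is not pinned, then, by independence, conditioning on $\xi$ amounts to pinning it. That is, for any function $g$,
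\begin{equation}\label{eq:condition}
\E_Q[g(\xi)f]=\sum_z\P(\xi=z)\,g(z)\,\E_{Q,\,\xi=z}[f] .
\end{equation}

The next lemma is the heart of the argument. It is proved in Section~\ref{prf:pinning}.

\begin{lem}\label{lem:pinning}
Let $0\leq d\leq D$, let $f\in\R_d[Y]$, and let $Q$ be a pinning with $|Q|\leq D+2-d$.
\begin{itemize}
\item[(i)] As a function of the value of any one pinned entry, $\E_Q[f]$ is Lipschitz on $[-\eps,\eps]$ with constant $\sqrt{DL}\;b_{d-1}\|f\|$.
\item[(ii)] If $Q$ pins only rows, changing the value of one of them changes $\E_Q[f]$ by at most $v\,b_{d-2}\|f\|$.
\item[(iii)] $|\E_Q[f]|\leq b_d\|f\|$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The points are exchangeable, so it suffices to treat $x=M^*_{12}$. Let $f\in\R_D[Y]$ and $m_{kl}=\E[f\mid k_1=k,\,k_2=l]$. Lemma~\ref{lem:pinning}(ii), with $d=D$ and the first two rows pinned, gives $|m_{ll}-m_{kl}|\leq v\,b_{D-2}\|f\|$. Hence
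\[
\big|\E\big[(x-\tfrac1K)f\big]\big|=\frac1{K^3}\Big|\sum_{k,l}(m_{ll}-m_{kl})\Big|\leq\frac{v\,b_{D-2}}K\|f\| .
\]
Every estimator in $\R_D[Y]$ can be written as $\frac1K+f$ with $f\in\R_D[Y]$, and its error satisfies
\[
\E\big[(x-\tfrac1K-f)^2\big]\geq\frac1K-\frac1{K^2}-\frac{2v\,b_{D-2}}K\|f\|+\|f\|^2\geq\frac1K-\frac{1+v^2b_{D-2}^2}{K^2}\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:general}, the bound \eqref{eq:main} follows from $v^2b_{D-2}^2\leq\zeta_n$. For $D\leq1$ we have $b_{D-2}=0$, so let $D\geq2$. Put $N=\max(n/K^2,1)$ and $s=\bar\Delta^2\sqrt{N/p}$. Then $\zeta_n=s^2D^8(D+1)^4$, so $s\leq D^{-4}(D+1)^{-2}$. Since $L\leq(D+1)N$ and $N\leq n\leq p$,
\[
u^2\leq4D(D+1)\,s\qquad\text{and}\qquad v^2\leq4D^2(D+1)\,s^2\leq4D(D+1)\,s .
\]
Thus $\theta^2\leq4D(D+1)^3s\leq4(D+1)/D^3$, which is less than $1$ for $D\geq3$. So $b_{D-2}\leq D$ for $D\geq3$, and also for $D=2$ because $b_0=1$. We conclude that
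\[
v^2b_{D-2}^2\leq4D^4(D+1)\,s^2\leq\zeta_n .
\]
The hypothesis of the last assertion reads $D^6s\to0$, and it implies $\zeta_n\leq16D^{12}s^2\to0$. The constant estimator $1/K$ gives the matching upper bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gradient}}\label{prf:gradient}

Fix $X=A\mu$ and expand $f(X+z)=\sum_{|\alpha|\leq D}c_\alpha H_\alpha(z)$ in the orthonormal Hermite basis, where $\alpha\in\N^{n\times p}$ and $|\alpha|=\sum_{i,j}\alpha_{ij}$. The operator $\partial_{ij}$ maps $H_\alpha$ to $\sqrt{\alpha_{ij}}$ times the basis element whose index $\alpha_{ij}$ is lowered by one. Therefore
\[
\sum_{i,j}\E\big[(\partial_{ij}f)^2\mid X\big]=\sum_\alpha|\alpha|\,c_\alpha^2\leq D\,\E[f^2\mid X] .
\]
Averaging over $X$ gives $\sum_{i,j}\|\partial_{ij}f\|^2\leq D\|f\|^2$, and the lemma follows by Cauchy--Schwarz.\qed

\subsection{Proof of Lemma \ref{lem:pinning}}\label{prf:pinning}

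We argue by induction on $d$, with $D$ fixed. For $d=0$, the polynomial $f$ is constant and the three claims hold. Let $d\geq1$, so that $|Q|\leq D+1$. The induction hypothesis applies to every $\partial_{ij}f$, under every pinning of size at most $|Q|+1$.

\medskip\noindent{\bf (i) Moving an entry.}
Let $\mu_{kj}$ be pinned to any value in $[-\eps,\eps]$. By the chain rule, the derivative of $\E_Q[f]$ in this value is $\sum_i\E_Q[A_{ik}\,\partial_{ij}f]$. If the row $A_i$ is pinned, then $A_{ik}$ is a constant in $[0,1]$, and we set $w_i=1$. Otherwise, \eqref{eq:condition} gives
\[
\E_Q[A_{ik}\,\partial_{ij}f]=\frac1K\,\E_{Q,\,A_i=e_k}[\partial_{ij}f],
\]
and we set $w_i=1/K$. One of the pins is an entry, so at most $D$ rows are pinned, and $\sum_iw_i^2\leq D+n/K^2=L$. By (iii) at degree $d-1$ and Lemma~\ref{lem:gradient},
\begin{equation}\label{eq:slope}
\Big|\sum_i\E_Q[A_{ik}\,\partial_{ij}f]\Big|\leq b_{d-1}\sum_iw_i\|\partial_{ij}f\|\leq\sqrt{DL}\;b_{d-1}\|f\| .
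\end{equation}

\medskip\noindent{\bf (ii) Moving a row.}
Suppose that $Q$ pins only rows, and that the value of $A_i$ is changed from $a$ to $a'$. For $t\in[0,1]$, let $Q_t$ be the pinning in which this value is $(1-t)a+ta'$. By the chain rule,
\[
\frac{\mathrm d}{\mathrm dt}\E_{Q_t}[f]=\sum_k(a'_k-a_k)\sum_j\E_{Q_t}[\mu_{kj}\,\partial_{ij}f] .
\]
No entry is pinned, so \eqref{eq:condition} and (i) at degree $d-1$ give
\begin{equation}\label{eq:parts}
\big|\E_{Q_t}[\mu_{kj}\,\partial_{ij}f]\big|
=\frac\eps2\,\Big|\E_{Q_t,\,\mu_{kj}=\eps}[\partial_{ij}f]-\E_{Q_t,\,\mu_{kj}=-\eps}[\partial_{ij}f]\Big|
\leq\eps^2\sqrt{DL}\;b_{d-2}\|\partial_{ij}f\| .
\end{equation}
We have $\sum_k|a'_k-a_k|\leq2$, and $\sum_j\|\partial_{ij}f\|\leq\sqrt{Dp}\,\|f\|$ by Lemma~\ref{lem:gradient}. So the derivative is at most $2\eps^2D\sqrt{pL}\;b_{d-2}\|f\|=v\,b_{d-2}\|f\|$ in absolute value. Integrating over $t\in[0,1]$ proves (ii).

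\medskip\noindent{\bf (iii) Releasing the pins.}
Remove the pins of $Q$ one at a time, first all the entries and then the rows. By \eqref{eq:condition} with $g=1$, removing a pin amounts to averaging its value over the prior. By (i) and (ii) at degree $d$, just proved, this changes the mean of $f$ by at most $2\eps\sqrt{DL}\;b_{d-1}\|f\|=u\,b_{d-1}\|f\|$ for an entry, and by at most $v\,b_{d-2}\|f\|\leq v\,b_{d-1}\|f\|$ for a row. After at most $D+1$ removals we reach $\E[f]$, and $|\E[f]|\leq\|f\|$. Hence
\[
|\E_Q[f]|\leq\big(1+(D+1)\max(u,v)\,b_{d-1}\big)\|f\|=(1+\theta\,b_{d-1})\|f\|=b_d\|f\| .
\]
The induction is complete.\qed

\subsection{The Gaussian prior}\label{sec:gaussian}

This section only justifies the remark following Theorem~\ref{thm:general}. When the $\mu_{kj}$ are $\mathcal N(0,\eps^2)$, we allow only rows to be pinned, and we prove (ii) and (iii) by the same induction. The only step to change is \eqref{eq:parts}. With $h=\partial_{ij}f$, Gaussian integration by parts gives
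\[
\E_{Q_t}[\mu_{kj}\,h]=\eps^2\sum_{i'}\E_{Q_t}[A_{i'k}\,\partial_{i'j}h] .
\]
If $d=1$, this vanishes. If $d\geq2$, at most $D$ rows are pinned, and the computation \eqref{eq:slope}, with (iii) at degree $d-2$, bounds its absolute value by $\eps^2\sqrt{DL}\;b_{d-2}\|h\|$. This is the bound in \eqref{eq:parts}, and the rest of the proof is unchanged.

\end{document}
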